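# Causal Effect Identifiability in Collections of Graphs: A Dense Hierarchy of Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When only a collection of candidate causal graphs is known, an effect may be determined by the observational distribution although no do-calculus derivation is common to all candidates. In the example that establishes this, the effect is still given by the ordinary adjustment formula. We show that the gap contains a dense strict hierarchy. On a finite state space, under positivity, every effect identifiable over a collection has a rational exponent $\alpha\in(0,1]$, and its minimax estimation rate from $N$ samples is $N^{-\alpha/2}$. A common derivation or adjustment set forces $\alpha=1$. We prove that every rational $\alpha\in(0,1]$ occurs for a pair of DAGs with no common identification formula. With latent confounding, four binary variables already give the rate $N^{-1/4}$, and the smallest exponent on $n$ binary variables is $2^{-2^{\Theta(n)}}$.

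## 1 Introduction

Causal identification asks whether the effect of an intervention is determined by observational data. In a single causal diagram, a positive answer comes with a do-calculus derivation and a formula (Shpitser and Pearl, 2006; Pearl, 2009). For finite variables with positive probabilities, the formula gives an estimator with error of order $N^{-1/2}$. Often, however, the diagram is only known to belong to a collection, such as the one described by a causal abstraction.

Yvernes et al. (2026) arrange the notions of identifiability for collections in a strict hierarchy. Their main separation shows that identifiability through graphs (IG) does not imply identifiability by common derivation (ICD). Their example has a common adjustment set. It therefore leaves open whether IG always comes with a common formula, and whether the separation has any statistical cost.

Several recent works are closely related. Kivva et al. (2026) give a quantity that is identifiable in one graph from three separate marginals but has no rational formula. Here the full joint distribution is available, and each candidate graph has a formula of its own. Freni et al. (2026) and Tikka (2026) study whether a given formula is valid in a given graph. On the statistical side, Evans (2020) shows that tangency between graphical models slows model selection, and Donoho and Liu (1991) relate estimation rates to a modulus of continuity. We use that modulus to classify identifiable effects. Our contributions are the following.

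- We insert smooth identifiability (IS) and Hölder levels $\mathrm{IG}_\alpha$ between ICD and IG. On a finite state space, every identifiable effect has a best level, which is rational and determines its minimax rate (Theorem 1).
- We prove that all these levels are distinct. Every rational exponent in $(0,1]$ is attained by two DAGs for which IG holds on arbitrary state spaces and no smooth identification functional exists (Theorem 2).
- We show that the smallest exponent on $n$ binary variables is doubly exponentially small (Theorem 3).

Section 2 gives the background and Section 3 the new notions. Section 4 establishes the hierarchy, Section 5 interprets it, and Section 6 concludes. The Appendix contains the full proofs of the three theorems.

## 2 Preliminaries

### 2.1 Causal Models and Collections of Graphs

**Models.** Graphs are acyclic directed mixed graphs (ADMGs) on a finite set $\mathcal V$. A *model of* $\mathcal G$ is a structural causal model, with independent exogenous variables, whose diagram is a subgraph of $\mathcal G$. Allowing subgraphs changes nothing, because a structural function may ignore an argument (Yvernes et al., 2026, Lemma 1). We write $P_M$ for the observational law of a model $M$. In every model, d-separation implies conditional independence. If a set is *ancestral*, meaning closed under taking parents, then its equations form a model of the induced subgraph.

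**Identifiability.** Fix a nonempty collection $\mathcal C$ of graphs and a query $\theta(M)=P_M(\mathbf y\mid \mathrm{do}(\mathbf x),\mathbf z)$. We use three notions of Yvernes et al. (2026).

- **IG:** $\theta(M)$ is a function of $P_M$ over all models of graphs in $\mathcal C$.
- **ICD:** one do-calculus derivation, valid in every graph of $\mathcal C$, identifies the query.
- **ICA:** one adjustment set is valid in every graph of $\mathcal C$.

As in that paper, conditional probabilities are read where they are defined.

**State spaces.** A *finite state space* is a product $\mathcal X=\prod_{v}\mathcal X_v$ with $2\le|\mathcal X_v|<\infty$ that contains the values in the query. IG holds *on* $\mathcal X$ if $\theta(M)$ is a function of $P_M$ over the models on $\mathcal X$ with $P_M>0$. Without this qualifier, IG refers to arbitrary state spaces.

### 2.2 Semialgebraic Tools

Sets defined by first-order formulas over the real field are semialgebraic. A positive semialgebraic function of $\varepsilon>0$ is asymptotic at $0$ to $c\,\varepsilon^a$, with $c>0$ and $a$ rational (Basu et al., 2006, Chapters 2–3).

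We also use the **effective Łojasiewicz inequality** (Basu and Mohammad-Nezhad, 2022, Theorem 1). Let $\Omega\subset\mathbb R^\nu$ be a compact set described by polynomials of degree at most $D$, where $D\ge2$. Let $f,g$ be polynomials of degree at most $D$ such that $f=0$ implies $g=0$ on $\Omega$. Then $|g|^\Lambda\le c|f|$ on $\Omega$ for some $c$, with $\Lambda=(8D)^{2(\nu+7)}$.

## 3 Degrees of Identifiability in a Collection of Graphs

Fix a finite state space $\mathcal X$. For $0<\eta<1/|\mathcal X|$, let $\mathfrak M_\eta$ be the set of models on $\mathcal X$ of graphs in $\mathcal C$ that satisfy $P_M\ge\eta$ pointwise. Define the modulus and the minimax risk by

$$
\omega_\eta(\varepsilon)=\sup\{|\theta(M)-\theta(M')| : M,M'\in\mathfrak M_\eta,\ \|P_M-P_{M'}\|_1\le\varepsilon\},
$$

$$
\mathfrak R_\eta(N)=\inf_{\hat\theta}\ \sup_{M\in\mathfrak M_\eta}\mathbb E\,|\hat\theta-\theta(M)|,
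$$

where $\hat\theta$ uses $N$ independent draws from $P_M$. Constants in estimates of these two quantities may depend on everything except $\varepsilon$ and $N$.

**Definition 1 (Hölder identifiability, $\mathrm{IG}_\alpha$).** For $0<\alpha\le1$, the query is $\mathrm{IG}_\alpha$ on $\mathcal X$ if $\omega_\eta(\varepsilon)=O(\varepsilon^\alpha)$ for every $\eta$.

**Definition 2 (Smooth identifiability, IS).** The query is IS on $\mathcal X$ if there is a $C^1$ function $\phi$, defined on an open set containing all positive laws $P_M$, such that $\phi(P_M)=\theta(M)$ whenever $P_M>0$.

A *common formula* is a finite arithmetic expression in observational probabilities that is defined, and equal to $\theta(M)$, at every positive $P_M$. A common formula implies IS, however it was obtained.

## 4 The Dense Hierarchy of Identifiability

We first prove the following implications, for $1>\alpha>\beta>0$, and then show that none can be reversed:

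$$
\left.\begin{matrix}\mathrm{ICD}\\ \mathrm{ICA}\end{matrix}\right\}
\Rightarrow \mathrm{IS}\Rightarrow \mathrm{IG}_1\Rightarrow \mathrm{IG}_\alpha\Rightarrow \mathrm{IG}_\beta\Rightarrow \mathrm{IG}\text{ on }\mathcal X. \tag{1}
$$

### 4.1 The Hierarchy and Its Rates

**Theorem 1 (Hierarchy and exponent).** *Let $m=|\mathcal X|$. Each of ICD and ICA implies IS, and the remaining implications in (1) hold. If IG holds on $\mathcal X$, there is a rational number $\alpha^*$, with $2^{-O(m^2\log m)}\le\alpha^*\le1$, such that for all sufficiently small $\eta$,*

$$
\omega_\eta(\varepsilon)\asymp\varepsilon^{\alpha^*}\quad(\varepsilon\to0),\qquad \mathfrak R_\eta(N)\asymp N^{-\alpha^*/2}\quad(N\to\infty).
$$

*The constant in the lower bound on $\alpha^*$ is absolute.*

We call $\alpha^*$ the *exponent* of the query. Thus $\mathrm{IG}_\alpha$ holds exactly when $\alpha\le\alpha^*$.

*Proof sketch.* The modulus is semialgebraic, so it has a rational order at zero. Minimum-distance estimation and a two-point bound give the risk. See Appendix A. ∎

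### 4.2 Strictness of the Hierarchy

Yvernes et al. (2026) show that ICA and ICD are incomparable, so IS implies neither. The remaining separations need new constructions.

#### 4.2.1 A Separation on Four Variables

For variables $A,B$, let $K_{AB}$ be the operator $g\mapsto\mathbb E[g(B)\mid A]$ on centered square-integrable functions. Its norm is the maximal correlation (Rényi, 1959). We have $\|K_{AB}\|\le1$ and $K_{AB}^*=K_{BA}$. Moreover, $K_{AB}=0$ exactly when $A\perp B$, and

$$
A\perp B\mid C\quad\Longrightarrow\quad K_{AB}=K_{AC}K_{CB}. \tag{2}
$$

On a finite state space, extend $K_{AB}$ by zero on constants. In the bases of normalized indicators, its entries are $(P(a,b)-P(a)P(b))/\sqrt{P(a)P(b)}$. These are Lipschitz functions of $P$ on $\{P\ge\eta\}$, and there $|P(y\mid x)-P(y)|\le\|K_{XY}\|/\sqrt\eta$.

**Lemma 1 (Square root).** *Suppose that $A\perp B\mid C$ and $C\perp D\mid A$ under $P_1$, and that $A\perp B\mid D$ under $P_2$. If $P_1=P_2$, then*

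$$
K_{AB}^*K_{AB}=K_{BC}K_{CD}K_{DB}.
$$

*If $P_1,P_2\ge\eta$ on a finite state space and $\|P_1-P_2\|_1\le\varepsilon$, then $\|K_{AB}\|^2\le\|K_{CD}\|+O(\varepsilon)$ under either law.*

*Proof.* By (2), $K_{BA}K_{AB}=K_{BC}K_{CA}K_{AD}K_{DB}=K_{BC}K_{CD}K_{DB}$. In the second case, passing between the two laws changes each matrix by $O(\varepsilon)$. ∎

When $P_1=P_2$, the consequence that $C\perp D$ forces $A\perp B$ is known from the conditional information inequality of Zhang and Yeung (1997). Kaced and Romashchenko (2013) studied the fragility of that inequality. We use the quantitative form above.

**Proposition 1.** *Let $\mathcal G_1$ have edges $X\to C\to Y$ and $X\to D\leftrightarrow Y$. Let $\mathcal G_2$ have edges $X\leftarrow D\to Y$ and $X\leftrightarrow C\leftrightarrow Y$. Then $P(y\mid\mathrm{do}(x))$ is IG in $\{\mathcal G_1,\mathcal G_2\}$, and its exponent on binary variables is $1/2$.*

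*Proof.* The effect is $P(y\mid x)$ in $\mathcal G_1$ and $P(y)$ in $\mathcal G_2$. Lemma 1 applies with $(A,B)=(X,Y)$, and $C\perp D$ in $\mathcal G_2$. A law shared by both graphs therefore has $X\perp Y$, which proves IG. The approximate statement gives $\omega_\eta(\varepsilon)=O(\sqrt\varepsilon)$.

For the lower bound, let all variables take values $\pm1$, and let $U,W,W'$ be independent uniform latent signs. Specify two models by the conditional means of their mechanisms:

$$
\begin{aligned}
M_1:&\quad \mathbb E X=0, && \mathbb E[C\mid X]=tX, && \mathbb E[D\mid X,U]=tX+\tfrac U2, && \mathbb E[Y\mid C,U]=\tfrac C4+\tfrac U2;\\
M_2:&\quad \mathbb E D=0, && \mathbb E[C\mid W,W']=\tfrac{W+W'}2, && \mathbb E[X\mid D,W]=tD+2tW, && \mathbb E[Y\mid D,W']=\tfrac D4+\tfrac{W'}2.
\end{aligned}
$$

Moments of odd order vanish by symmetry. The others are:

| | $XC$ | $XD$ | $XY$ | $CY$ | $CD$ | $DY$ | $XCDY$ |
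|---|---|---|---|---|---|---|---|
| $M_1$ | $t$ | $t$ | $t/4$ | $1/4$ | $t^2$ | $(1+t^2)/4$ | $t/2$ |
| $M_2$ | $t$ | $t$ | $t/4$ | $1/4$ | $0$ | $1/4$ | $t/2$ |

The laws differ by $O(t^2)$, and as $t\to0$ both tend to $(1+cy/4+dy/4)/16\ge1/32$. The effects differ by $t/8$. ∎

#### 4.2.2 Every Rational Exponent Occurs

**Theorem 2 (Strictness).** *For every rational $\alpha\in(0,1]$, there are two DAGs and two variables $X,Y$ such that the query $P(y\mid\mathrm{do}(x))$ has the following properties.*

1. *It equals $P(y)$ in the first DAG and $P(y\mid x)$ in the second.*
2. *It is IG in the collection formed by the two DAGs.*
3. *On every finite state space, its exponent is exactly $\alpha$, and it is not IS.*

Taking $\alpha=1$ separates IS from $\mathrm{IG}_1$. Density of the rationals separates all later levels of (1). With Theorem 1, this shows that the set of possible exponents is exactly $\mathbb Q\cap(0,1]$.

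*Proof sketch.* Write $\alpha=\ell/q$. We connect copies of Lemma 1 so that maximal correlations $r_1,\dots,r_q$ satisfy $r_j^2\le r_{j-1}r_{j+1}+O(\varepsilon)$ and $r_q^2=O(\varepsilon)$, with $r_0=1$. This gives $r_\ell=O(\varepsilon^{\ell/(2q)})$. The discrepancy between the two formulas is controlled by a product of two such correlations. A perturbation argument produces models attaining the bound. See Appendix B. ∎

### 4.3 The Smallest Exponent

**Theorem 3 (Worst case).**

1. *There are two ADMGs on 13 variables and a query that is IG on every finite state space, but has exponent at most $2^{-d}$ when every variable takes $d$ values, with $d$ even.*
2. *Let $\alpha_n$ be the smallest exponent among all collections and queries that are IG on $\{0,1\}^n$. For $n\ge13$,*

$$
2^{-O(n4^n)}\le\alpha_n\le2^{-2^{\lfloor n/13\rfloor}}.
$$

*Proof sketch.* Two copies of Lemma 1 feed each other, and a rank argument gives identifiability. In nearly indistinguishable models, each passage around this loop shifts a list of singular values and takes a fourth power. See Appendix C. ∎

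## 5 Discussion

**Interpretation of the hierarchy.** No calculus that returns a common formula can be complete for IG, whatever rules it uses. The obstruction also has a statistical cost. In Theorem 2, an analyst who knows which DAG is correct reaches error $\delta$ with $O(\delta^{-2})$ samples. An analyst who knows only the pair needs order $\delta^{-2/\alpha}$ samples in the worst case, although the effect is identifiable and all probabilities are bounded below.

**Scope.** The exponent is $1$ wherever IG and ICD coincide. This includes partial ancestral graphs (Jaber et al., 2022) and collections with a greatest element (Yvernes et al., 2026). Proposition 1 and Theorem 2 establish IG on arbitrary state spaces. Theorem 3 claims it only on finite ones.

## 6 Conclusion

Between a common derivation and identifiability through graphs lies a dense strict hierarchy, and pairs of DAGs separate all its Hölder levels. On finite state spaces, the possible minimax rates are exactly $N^{-\gamma}$ with $\gamma\in\mathbb Q\cap(0,1/2]$. Determining which exponents occur in particular abstractions, such as cyclic cluster graphs, is a natural next question.

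## Appendix A. Proofs of Section 4.1

**Finite parametrization.** We use the Carathéodory argument of Rosset et al. (2018). In a model on $\mathcal X$, merge exogenous variables that have the same children. At most $2^{|\mathcal V|}\le m$ remain.

Given one of them, $U$, the pair $(P_M,P_M(\cdot\mid\mathrm{do}(\mathbf x)))\in\mathbb R^{2m}$ is the mean of the pairs obtained by fixing $U$. It lies in their convex hull. We may therefore replace the law of $U$ by one on $2m+1$ points without changing the pair. Do this for each exogenous variable in turn.

Only finitely many choices of structural functions remain. Hence the attainable pairs are the union of the images of finitely many polynomial maps. Each map has degree at most $m$ and is defined on a product of simplices in at most $m(2m+1)$ variables.

On $\mathfrak M_\eta$ we have $P_M(\mathbf z\mid\mathrm{do}(\mathbf x))\ge P_M(\mathbf x,\mathbf z)\ge\eta$. Thus $\{(P_M,\theta(M)):M\in\mathfrak M_\eta\}$ is compact, and $\omega_\eta(\varepsilon)$ is semialgebraic in $(\eta,\varepsilon)$.

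**The implications.** An adjustment set gives a common formula. So does a derivation, whose steps use finitely many arithmetic operations that are defined at positive laws (see also Tikka, 2026, Proposition 5.4). A $C^1$ function on an open set is Lipschitz on compact subsets, so IS implies $\mathrm{IG}_1$. The other implications are immediate.

**The exponent.** Assume IG on $\mathcal X$. Take two of the polynomial maps, with laws $P,P'$, and restrict their parameters by $P,P'\ge\eta$. Writing a subscript for the intervention, set

$$
f=\|P-P'\|_2^2,\qquad g=P_{\mathbf x}(\mathbf y,\mathbf z)P'_{\mathbf x}(\mathbf z)-P'_{\mathbf x}(\mathbf y,\mathbf z)P_{\mathbf x}(\mathbf z).
$$

Then $f=0$ implies $g=0$, and the two effects differ by at most $|g|/\eta^2$. Apply the effective Łojasiewicz inequality to each pair of maps, with $D=2m$ and $\nu\le2m(2m+1)$. This gives $\omega_\eta(\varepsilon)=O(\varepsilon^{2/\Lambda})$ with $\Lambda=2^{O(m^2\log m)}$.

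Every product law comes from a model with no edges, in which $\theta=P(\mathbf y)$. Perturbing the uniform law among product laws gives $\omega_\eta(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. Hence $\omega_\eta(\varepsilon)\asymp\varepsilon^{a(\eta)}$ for a rational $a(\eta)\in[2/\Lambda,1]$.

To see that $a(\eta)$ stabilizes, describe the graph of $(\eta,\varepsilon)\mapsto\omega_\eta(\varepsilon)$ by finitely many polynomials. Fix $\eta$, and multiply those that do not become identically zero. The product vanishes on the graph of $\omega_\eta$, because that graph has empty interior in the plane. Two of its monomials $\varepsilon^i\omega^j$ must then have the same order at zero. So $a(\eta)$ is a ratio of integers bounded independently of $\eta$, and takes finitely many values. It is also nondecreasing in $\eta$. It therefore equals a constant $\alpha^*$ for small $\eta$.

**The risk.** Let $\hat P$ be the empirical law, and choose $\hat M\in\mathfrak M_\eta$ minimizing $\|P_{\hat M}-\hat P\|_1$. Then

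$$
|\theta(\hat M)-\theta(M)|\le\omega_\eta(2\|\hat P-P_M\|_1)\le c\,\|\hat P-P_M\|_1^{\alpha^*}.
$$

Since $\mathbb E\|\hat P-P_M\|_1\le\sqrt{m/N}$, Jensen's inequality gives the upper bound.

Conversely, take two models attaining $\omega_\eta(\varepsilon)$ at $\varepsilon=\sqrt{\eta/N}$. The Kullback–Leibler divergence between their laws is at most $\varepsilon^2/\eta=1/N$. By Pinsker's inequality, the laws of the $N$ samples are within total variation $2^{-1/2}$. The two risks of any estimator thus sum to at least $(1-2^{-1/2})\,\omega_\eta(\varepsilon)$. This proves Theorem 1. ∎

## Appendix B. Proofs of Section 4.2

### B.1 The Two Graphs of a Wiring

A *wiring* is a directed graph without loops or repeated arcs; opposite arcs are allowed. Its nodes are *gates*, together with at most one *output* node, which has no outgoing arc. Introduce variables $A_j,B_j,C_j,D_j$ for each gate $j$, variables $L_e,R_e$ for each arc $e$, and variables $X,Y$ for the output.

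**The graph $\mathcal G_1$.** Gate $j$ has a *block* with edges

$$
A_j\to C_j\to B_j,\qquad A_j\to D_j\leftrightarrow B_j,\qquad A_j\to L_e,\quad B_j\to R_e\quad(e\text{ leaving }j).
$$

The sets $\{X\}$ and $\{Y\}$ are also blocks. Any two variables in different blocks are joined by a bidirected edge.

**The graph $\mathcal G_2$.** Gate $j$, with incoming arcs $e_1,\dots,e_r$, has a *fork* $A_j\leftarrow D_j\to B_j$ and a *path*

$$
\Pi_j:\quad D_j\to L_{e_1}\to R_{e_1}\to\cdots\to L_{e_r}\to R_{e_r}\to C_j.
$$

If $r=0$, then $\Pi_j$ consists of $D_j$ and $C_j$ with no edge. The output has a path $\Pi_{\rm out}$ of the same form, from $X$ to $Y$. Any two variables that lie in no common path or fork are joined by a bidirected edge.

Both graphs are acyclic, even if the wiring has cycles. Blocks are ancestral in $\mathcal G_1$. Paths and forks are ancestral in $\mathcal G_2$ and contain no bidirected edge. Write $K_j=K_{A_jB_j}$. By d-separation in these induced subgraphs and (2):

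- **(F1)** In a model of $\mathcal G_1$, we have $A_j\perp B_j\mid C_j$ and $C_j\perp D_j\mid A_j$. For $e$ leaving $j$, we have $K_{L_eR_e}=K_{L_eA_j}K_jK_{B_jR_e}$.
- **(F2)** In a model of $\mathcal G_2$, we have $A_j\perp B_j\mid D_j$. The operator $K_{D_jC_j}$ is the product of the operators along $\Pi_j$, or zero if no arc enters $j$. The same holds for $K_{XY}$ and $\Pi_{\rm out}$.

### B.2 Realizing Nearly Uniform Laws

Densities in this subsection are relative to the uniform law. Every density has a unique decomposition $p=\sum_{S\subseteq\mathcal V}p^S$, where the *component* $p^S$ depends only on the variables in $S$ and has mean zero in each of them. The marginal density on $F$ is $\sum_{S\subseteq F}p^S$.

Consequently, densities on several sets that agree on pairwise intersections can be *glued*: keep their components and set all others to zero. If the given densities are close enough to $1$, the result is a density close to $1$ with the given marginals.

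A *sign model* of an ADMG has finitely many independent uniform signs, each a parent of the two ends of a bidirected edge. Each variable $v$ has a conditional density $\kappa_v$ given its parents and signs. The observational density is $\mathbb E\prod_v\kappa_v$, with the expectation taken over the signs. The *deviation* of the model is $\max_v\|\kappa_v-1\|_\infty$.

The next lemma follows the idea, used by Evans (2018), of perturbing a latent-variable model at the uniform law.

**Lemma 2 (Realization).** *Fix an ADMG, a finite state space, a set of signs, and a nonempty family of ancestral sets, called faces. Suppose that every set $S$ contained in no face has a subset $S^\circ$ such that*

$$
S^\circ\text{ is contained in no face},\qquad S^\circ\text{ is bidirected-connected},\qquad S\subseteq S^\circ\cup\mathrm{Pa}(S^\circ).
$$

*For every $\delta\in(0,1)$, there are $\delta'>0$ and a finite set of additional signs with the following property. Let $p$ be a density with $\|p-1\|_\infty\le\delta'$ that agrees on every face with a sign model $\kappa$ of deviation at most $\delta'$. Then $p$ is the density of a sign model of deviation at most $\delta$, which depends continuously on $(\kappa,p)$.*

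*Proof.* The components indexed by sets contained in no face have a basis $(h_i)_{i\in I}$ of products $h_i=\prod_{v\in S_i}h_{i,v}$ of centered one-variable functions. Attach each factor indexed by $S_i\setminus S_i^\circ$ to one of its children in $S_i^\circ$. This writes $h_i=\prod_{v\in S_i^\circ}g_{i,v}$, where $g_{i,v}$ depends on $v$ and its parents and has mean zero in $v$.

For each $i$, choose a bidirected spanning tree of $S_i^\circ$ and put a new sign on each of its edges. Let $s_{i,v}$ be the product of these signs at $v$. For $W\subseteq S_i^\circ$,

$$
\mathbb E\prod_{v\in W}s_{i,v}=\begin{cases}1&\text{if }W=\emptyset\text{ or }W=S_i^\circ,\\0&\text{otherwise,}\end{cases} \tag{3}
$$

since in the second case some tree edge has exactly one end in $W$.

Given $b\in[-1,1]^I$, put $b_{i,v}=b_i$ at one chosen vertex of $S_i^\circ$, and $b_{i,v}=1$ at the others. Define

$$
\kappa'_v=\kappa_v+\gamma\sum_{i:\,v\in S_i^\circ}b_{i,v}\,s_{i,v}\,g_{i,v}.
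$$

For a small fixed $\gamma>0$ and $\delta'\le\delta/2$, this is a sign model of deviation at most $\delta$.

A face $F$ is ancestral, so its marginal density is $\mathbb E\prod_{v\in F}\kappa'_v$. No $S_i^\circ$ lies in $F$, so (3) removes every term involving the perturbation. The face marginals are therefore unchanged.

Let $\Phi(\kappa,b)\in\mathbb R^I$ list the coefficients of the $h_i$ in the new density. This is a polynomial map. At $\kappa\equiv1$, equation (3) shows that the new density is

$$
1+\sum_i\gamma^{|S_i^\circ|}b_ih_i+O(\|b\|^2).
$$

Hence $\Phi(1,0)=0$ and $\partial_b\Phi(1,0)$ is invertible. For small $\delta'$, the implicit function theorem gives a small $b$, continuous in $(\kappa,p)$, for which these coefficients equal those of $p$. All other components are determined by the face marginals. ∎

### B.3 Prescribing the Gates

Let every variable take values in $\{1,\dots,k\}\times\{\pm1\}$. Define $f=(f_1,\dots,f_k)^\top$ by $f_i(i',s)=\sqrt k\,s\,\mathbf 1\{i=i'\}$. These functions are centered and orthonormal.

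A pair $(A,B)$, or a channel $A\to B$, *has matrix* $T$ if its density is $1+f(A)^\top Tf(B)$. Such channels preserve the uniform law. Composing channels multiplies their matrices, and reversing a pair transposes its matrix.

Given $\lambda>0$, diagonal matrices $T_j$, and matrices $J_e$ of norm at most $1$, define

$$
H_e=\lambda^3J_eT_iJ_e^\top\quad(e\text{ leaving }i),\qquad Q_j=\lambda^{r+1}H_{e_1}\cdots H_{e_r}\quad(e_1,\dots,e_r\text{ entering }j).
$$

Set $Q_j=0$ if $r=0$, and define $Q_{\rm out}$ in the same way.

**Lemma 3.** *Fix a wiring, $k$, and the matrices $J_e$. There are $\lambda,\tau>0$ such that, whenever all $\|T_j\|\le\tau$, the graphs $\mathcal G_1,\mathcal G_2$ have sign models of deviation at most $1/2$ whose densities satisfy*

$$
p_1-p_2=\sum_{\text{gates }j}f(D_j)^\top(T_j^2-Q_j)f(C_j). \tag{4}
$$

*The sets of signs are fixed, and the models depend continuously on the $T_j$. Every variable is uniform under both laws. Under $p_2$, the pair $(X,Y)$ has matrix $Q_{\rm out}$.*

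*Proof.* All densities and deviations below can be made arbitrarily close to $1$ and $0$, respectively, by decreasing $\lambda$ and $\tau$.

*Laws on blocks.* Fix a gate and omit its index. Consider the three Markov chains $A-C-B$, $A-D-B$ and $C-A-D$, with successive matrices $(T,\lambda I)$, $(T,\lambda I)$ and $(T,T)$. They agree on their pairwise intersections. Glue them into a law on $\{A,B,C,D\}$. Under this law, $(A,B)$ has matrix $\lambda T$ and $(D,C)$ has matrix $T^2$.

Apply Lemma 2 to the subgraph of $\mathcal G_1$ on these four variables, with faces $\{A,C,B\}$ and $\{A,C,D\}$. Start from the model with uniform $A$ and channels $A\to C$, $A\to D$, $C\to B$ of matrices $T,T,\lambda I$. Every set contained in neither face contains $S^\circ=\{B,D\}$, whose parents are $A$ and $C$. So the glued law has a sign model of small deviation. In this model, $A$ is a uniform root with no sign as a parent.

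For each outgoing arc $e$, add channels $A\to L_e$ and $B\to R_e$, both of matrix $\lambda J_e^\top$. This gives a sign model of the block in which $(L_e,R_e)$ has matrix $H_e$. Give the blocks $\{X\}$ and $\{Y\}$ the uniform law.

*Laws on paths.* On each path, take the Markov chain with uniform start, matrix $H_e$ on each edge $L_e\to R_e$, and matrix $\lambda I$ on the other edges. On a path with no edge, take the uniform law. The endpoints of $\Pi_j$ then have matrix $Q_j$.

*Gluing.* The blocks are pairwise disjoint, and so are the paths. A nonempty intersection of a block and a path is a singleton, a pair $\{L_e,R_e\}$, or a pair $\{C_j,D_j\}$. The prescribed laws agree in the first two cases.

Define $p_1$ by taking the components of all block laws, then the remaining components of the path laws, and zero elsewhere. Define $p_2$ in the same way, but take the components indexed by $\{C_j,D_j\}$ from the paths. This gives (4). The density $p_1$ has the prescribed block marginals. The density $p_2$ has the prescribed path marginals, and its marginal on each fork is the chain $A_j-D_j-B_j$.

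*Realization in $\mathcal G_1$.* Apply Lemma 2 to $p_1$, with the blocks as faces, starting from the product of the block models. A set that meets two blocks is bidirected-connected, so we take $S^\circ=S$.

*Realization in $\mathcal G_2$.* Apply Lemma 2 to $p_2$, with the paths and forks as faces, starting from the directed forest with the prescribed channels. The sets $\Pi_j\cup\{A_j,B_j\}$ and $\Pi_{\rm out}$ partition the variables. If $S$ meets two of them, take $S^\circ=S$. Any other set $S$ contained in no face meets both $\{A_j,B_j\}$ and $\Pi_j\setminus\{D_j\}$ for a single $j$. Then $S^\circ=S\setminus\{D_j\}$ lies in no face, is bidirected-connected, and has $D_j$ as a parent. ∎

### B.4 Proof of Theorem 2

Write $\alpha=\ell/q$ in lowest terms. Form a chain of gates $1,\dots,q$, with an arc $i\to j$ whenever $|i-j|=1$ and $j<q$. Take two disjoint copies of this chain, and join gate $\ell$ of each copy to the output. Let $\mathcal G_1,\mathcal G_2$ be the graphs of this wiring.

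In $\mathcal G_1$, the variable $X$ has no child, so the effect is $P(y)$. In $\mathcal G_2$, it is the root of the ancestral path $\Pi_{\rm out}$, so the effect is $P(y\mid x)$.

**Step 1: IG and the upper bound.** Take models of the two graphs, with laws $P_1,P_2$. We treat two cases together: $P_1=P_2$ on an arbitrary state space, with $\varepsilon=0$; and $P_1,P_2\ge\eta$ on a finite state space, at distance at most $\varepsilon\le1$.

In either chain, put $r_j=\|K_j\|$ under $P_1$, and $r_0=1$. Lemma 1, (F1) and (F2) give

$$
r_j^2\le r_{j-1}r_{j+1}+c\varepsilon\quad(1\le j<q),\qquad r_q^2\le c\varepsilon,\qquad \|K_{XY}\|\le r_\ell r'_\ell+c\varepsilon,
$$

where the prime denotes the other chain.

If $\varepsilon=0$, then $r_q=r_{q-1}=\dots=r_1=0$, so $X\perp Y$. The two formulas thus agree on every shared law, and IG holds.

If $\varepsilon>0$, put $s_j=r_j+\sqrt\varepsilon$. Then $s_j^2\le c's_{j-1}s_{j+1}$ for $1\le j<q$. The sequence $\log s_j+\frac{j^2}{2}\log c'$ is therefore convex, and

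$$
s_\ell=O\big(s_0^{1-\ell/q}s_q^{\ell/q}\big)=O\big(\varepsilon^{\ell/(2q)}\big).
$$

So the two effects differ by $O(\varepsilon^{\alpha})$. For two models of the same graph, they differ by $O(\varepsilon)$. Hence $\omega_\eta(\varepsilon)=O(\varepsilon^\alpha)$.

**Step 2: a binary lower bound.** Use Lemma 3 with $k=1$ and $J_e=1$. Put $T_j=\beta_jt^j$ in the first chain and $T_j=\beta_j(t')^j$ in the second, with $\beta_1=1$. The equations $T_j^2=Q_j$ for $j<q$ read

$$
\beta_1^2=\lambda^5\beta_2\quad(\text{if }q\ge2),\qquad \beta_j^2=\lambda^9\beta_{j-1}\beta_{j+1}\quad(2\le j<q).
$$

They determine positive constants $\beta_2,\dots,\beta_q$. Only the two gates numbered $q$ then contribute to (4). For $t'=\pm t$ and $t\to0$, the resulting laws and effects satisfy

$$
\|P_1-P_2\|_1=O(t^{2q}),\qquad \theta_2-\theta_1=\tfrac12xy\,\lambda^9\beta_\ell^2(tt')^\ell. \tag{5}
$$

Both laws are bounded below, so $\omega_\eta(\varepsilon)\ge c\varepsilon^{\ell/q}$ for small $\eta$ and $\varepsilon$.

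**Step 3: passing to DAGs.** Let $\mathcal U_1,\mathcal U_2$ be the disjoint sets of signs used in Step 2. Define a DAG $\mathcal G_i'$ on the observed variables $\mathcal V\cup\mathcal U_1\cup\mathcal U_2$ as follows.

- Keep the directed edges of $\mathcal G_i$.
- Make each element of $\mathcal U_i$ a root with its two children.
- Order $\mathcal U_{3-i}$, and make each of its elements a child of all of $\mathcal V$ and of the earlier elements.

On any state space, a model of $\mathcal G_i'$ restricts to a model of $\mathcal G_i$ on $\mathcal V$ with the same effect. Marginalization preserves the bound $P\ge\eta$ and does not increase $\ell^1$ distance. So the two formulas, IG, and the upper bound all carry over.

For the lower bound, extend the laws of Step 2 by

$$
P_i'(\mathbf v,\mathbf u_1,\mathbf u_2)=P_i(\mathbf v)\,P_1(\mathbf u_1\mid\mathbf v)\,P_2(\mathbf u_2\mid\mathbf v),
$$

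where the conditional laws come from the two sign models. The law $P_i'$ factorizes over $\mathcal G_i'$, is bounded below, and is continuous in $(t,t')$. Also $\|P_1'-P_2'\|_1=\|P_1-P_2\|_1$. Thus (5) holds for the two DAGs, and their exponent on binary variables is $\alpha$.

**Step 4: failure of IS.** For $\alpha<1$, this follows from Theorem 1. For $\alpha=1$, we have $\ell=q=1$. Take $t'=\pm t$. As $t\to0$, both laws tend to the law $P^0$ obtained at $t=t'=0$. By (4) and continuity,

$$
P_2'-P_1'=t^2\big(\Delta+o(1)\big),
$$

with the same vector $\Delta$ for both signs. A valid $C^1$ functional $\phi$ would give $\theta_2-\theta_1=t^2\,\nabla\phi(P^0)\cdot\Delta+o(t^2)$ for both signs. But (5) gives $\theta_2-\theta_1=\pm\frac12xy\lambda^9t^2$, a contradiction.

**Step 5: other finite state spaces.** Choose a surjection $\mathcal X_v\to\{\pm1\}$ for each variable. Let each variable draw a sign by its binary mechanism, applied to the signs of its parents, and then draw uniformly from the corresponding fiber. This acts on laws by a linear $\ell^1$-isometry, keeps them bounded below, and multiplies the effect by a fixed positive constant. The lower bound and the failure of IS therefore hold on every finite state space. ∎

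## Appendix C. Proofs of Section 4.3

**The graphs.** Take the wiring with two gates, arcs $12$ (from 1 to 2) and $21$ (from 2 to 1), and no output node. It has 12 variables. Put $Y=B_1$, and add a variable $X$.

- In $\mathcal G_1$, add $X$ to the block of gate 1, with the edge $X\to A_1$.
- In $\mathcal G_2$, add $X$ to the set $\Pi_2$, with no directed edge.

The rules for bidirected edges are as before, and the statements about gates in (F1) and (F2) remain valid. The effect $P(y\mid\mathrm{do}(x))$ is $P(y\mid x)$ in $\mathcal G_1$, because $X$ has no incoming edge within its ancestral block. It is $P(y)$ in $\mathcal G_2$.

**Identifiability.** Consider a law on a finite state space shared by both graphs. By Lemma 1, (F1) and (F2),

$$
\operatorname{rk}K_1\le\operatorname{rk}K_{C_1D_1}\le\operatorname{rk}K_2\le\operatorname{rk}K_{C_2D_2}\le\operatorname{rk}K_{L_{12}R_{12}}\le\operatorname{rk}(K_1K_{B_1R_{12}}).
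$$

The ranks are finite, so $K_1$ and $K_1K_{B_1R_{12}}$ have the same range. In $\mathcal G_2$ we have $X\perp R_{12}$. Factoring the corresponding operator in $\mathcal G_1$ gives

$$
0=K_{XR_{12}}=K_{XA_1}K_1K_{B_1R_{12}}.
$$

Hence $K_{XY}=K_{XA_1}K_1=0$, and the two formulas agree.

**The exponent.** Let $d=2k$. Let $J$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere, and let $E=\operatorname{diag}(1,0,\dots,0)$. Then $EJ^\top=0$. Run the construction of Lemma 3 with $J_{12}=J$ and $J_{21}=I$, with two additions:

- In block 1, generate $A_1$ from a uniform $X$ by the channel of matrix $\lambda E$. This leaves $A_1$ uniform.
- On $\Pi_2$, let $X$ be uniform and independent of the other variables.

The verification of the hypothesis of Lemma 2 is unchanged. The only new intersection of a block and a path is $\{X,L_{12},R_{12}\}$, so we must check that $X\perp(L_{12},R_{12})$ under the block law.

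The pairs $(X,L_{12})$ and $(X,R_{12})$ have matrices $\lambda^2EJ^\top=0$ and $\lambda^3ET_1J^\top=0$. The three variables are independent given $(A_1,B_1)$. The coefficients of their three-variable component are therefore linear combinations of moments $\mathbb E[f_a(A_1)f_b(A_1)f_c(B_1)]$. These vanish, because the law of $(A_1,B_1)$ is invariant under flipping both signs. Thus the two laws agree on the intersection, and the construction yields models satisfying (4).

Now take

$$
T_1=\operatorname{diag}(t_1,\dots,t_k),\qquad t_1=t,\qquad t_{i+1}=\lambda^{-15}t_i^4,\qquad T_2=\lambda^{-5}T_1^2.
$$

These matrices tend to zero with $t$. We have $Q_1=\lambda^5T_2=T_1^2$ and $Q_2=\lambda^5\operatorname{diag}(t_2,\dots,t_k,0)$. Hence

$$
T_2^2-Q_2=\operatorname{diag}(0,\dots,0,\lambda^{-10}t_k^4).
$$

By (4), the two laws differ by $O(t^{4^k})$, and both are bounded below.

Label the states so that $x=y=(1,+1)$. Under the first law, $(X,Y)$ has matrix $\lambda^2ET_1$, so $\theta_1=(1+k\lambda^2t)/d$. Under the second, $\theta_2=1/d$. The effects differ by $\lambda^2t/2$. The exponent is therefore at most $4^{-k}=2^{-d}$, which proves part 1.

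**Binary variables.** Let $b=\lfloor n/13\rfloor$ and $d=2^b$. Replace each of the 13 variables by $b$ bits. Copy every edge to all corresponding pairs of bits, and join the bits of each variable by bidirected edges.

Grouping the bits turns a model of either new graph into a model of the original graph. Conversely, each bit of an original variable is a function of the same arguments as that variable. So IG and the exponent are unchanged, with the query now on the bits of $X$ and $Y$. Adding $n-13b$ isolated variables preserves IG and the bound on the exponent. This gives $\alpha_n\le2^{-2^b}$.

The lower bound on $\alpha_n$ is Theorem 1 with $m=2^n$. This proves Theorem 3. ∎
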